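\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the duality between\\ approximation and estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

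\begin{document}
\maketitle

\begin{abstract}
We revisit the dual equivalence between approximation and estimation on which Chen, Long and Wu base their analysis of random feature models and two-layer neural networks. Their proof combines the Fenchel--Rockafellar and Hahn--Banach theorems, and the shorter classical arguments still invoke an extension or separation theorem. We give a short proof that cites only Zorn's lemma: the required approximant is the lower boundary of a maximal cone. We also determine the range in which the duality is valid:
\begin{itemize}
\item \textbf{The abstract duality} holds for every tolerance $\epsilon>0$. At $\epsilon=0$ the original statement is false in general. The same proof establishes it under a necessary and sufficient condition, which finite samples and reflexive spaces satisfy.
\item \textbf{The dualities for the $\cF_{p,\pi}$ and Barron spaces} hold in all cases originally stated, except when $p=1$, $\epsilon=0$ and the training distribution has infinite support. For that case we give a counterexample.
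\end{itemize}
\end{abstract}

\section{Introduction}

Random feature models and two-layer neural networks both take the form
\[
f(x)=\frac1m\sum_{j=1}^m a_j\phi(x,v_j),
\]
with a feature function $\phi:\cX\times\cV\to\RR$. The weights $v_j$ are sampled in the first model and trained in the second. Chen, Long and Wu~\cite{CLW} showed that estimation in the associated function spaces is equivalent to an approximation problem in which inputs and weights exchange roles. Their main theorem is the identity
\begin{equation}\label{eq:main}
\sup_{\|f\|_\cF\le1,\ \|f\|_\cQ\le\epsilon}\|f\|_\cM
=\sup_{\|g\|_{\cM^*}\le1}\ \inf_{h\in\cQ^*}\big[\|g-h\|_{\cF^*}+\epsilon\|h\|_{\cQ^*}\big].
\end{equation}
Here $\cF$ contains the targets, $\cQ$ measures training error and $\cM$ measures test error. The difficulty is to produce a good approximant $h$ for each $g$.

\subsection{Our contributions}

We write the requirement on $h$ as a system of linear inequalities and add further inequalities for as long as the system stays consistent. A maximal system determines a linear functional, which is the approximant. This gives the following results.

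\begin{itemize}
\item In Section~\ref{sec:abstract}, we prove \eqref{eq:main} from Zorn's lemma alone. The proof consists of one elementary lemma and two substitutions into it. It uses no convex conjugates, extension of functionals, product norm or separation theorem. One computation treats both $\epsilon>0$ and $\epsilon=0$.
\item In Section~\ref{sec:zero}, we show that our hypothesis at $\epsilon=0$ cannot be weakened. This corrects the statement in \cite{CLW}. The applications in that paper concern finite samples or Hilbert spaces, so the correction does not affect them.
\item In Section~\ref{sec:concrete}, we deduce the dualities for the $\cF_{p,\pi}$ and Barron spaces together, with no separate treatment of the test norm $L^\infty(\rho)$. For $p>1$ and for Barron spaces, we also remove the finite-support assumption made in \cite{CLW} for the training norm $L^\infty(\nu)$.
\end{itemize}

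\subsection{Related work}

\paragraph*{The proof in \cite{CLW}.}
That proof applies the Fenchel--Rockafellar theorem to two extended-valued convex functions and computes their conjugates. The resulting multiplier lies in $\cF^*$, and a Hahn--Banach extension then moves it to $\cQ^*$.

\paragraph*{Optimal recovery.}
For a fixed functional $g$, the identity is classical. It goes back to Smolyak~\cite{Smolyak} for exact data and to Marchuk and Osipenko~\cite{MO} for inexact data. General versions appear in \cite{MR,MIO}, and the related Stechkin problem is treated in \cite{Gabushin}. For recent accounts, see \cite[Proposition~6]{FP} and \cite{Foucart}. The arguments in this literature rest on separation or dominated extension. The convex set of data--value pairs that we use is taken from it.

\paragraph*{Interpolation theory.}
The shortest earlier argument we know is the one that identifies the dual of an intersection with the sum of the duals \cite[Section~2.7]{BL}. One equips $\cF\times\cQ$ with the norm $\max(\|f\|_\cF,\|y\|_\cQ/\epsilon)$, extends $g$ from the diagonal by Hahn--Banach, and computes the dual norm of the product. Written in full, this also requires the one-dimensional extension step, Zorn's lemma on partial extensions, and another argument for $\epsilon=0$. We replace all of these by one maximality argument and a substitution. The comparison concerns complete proofs: if Hahn--Banach is granted and $\epsilon>0$, the diagonal argument is about as short as our substitution.

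\paragraph*{Maximality arguments.}
Lemma~\ref{lem:core} below is a form of the Hahn--Banach and M.~Riesz extension principles, and we do not claim it as new. Its proof combines two old ideas: the use of maximal convex sets, as in Kakutani~\cite{Kakutani}, and the linearity of minimal sublinear functionals, found in Kelley and Namioka~\cite{KN} and in the work of K\"onig and Simons (see \cite{Simons}). Our simplification consists in applying these ideas directly to the inequalities that define the approximant.

\subsection{Organization}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:abstract} contains the whole proof of the main theorem. Section~\ref{sec:spaces} recalls the feature-based spaces, and Section~\ref{sec:concrete} derives their dualities. The appendix justifies an interchange of integrals needed only for these spaces.

\section{Preliminaries}\label{sec:pre}

\paragraph*{Notations.}
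All vector spaces are real, and $\RR_+=[0,\infty)$. A \emph{cone} is a nonempty set closed under addition and under multiplication by $\RR_+$. For a normed space $\cF$, we write $\cF^*$ for its dual and $\cF(t)$ for its closed ball of radius $t$ about $0$. The norm of $L^p(\rho)$ is $\|\cdot\|_{p,\rho}$, and $1/p+1/p'=1$. The measure with density $b$ with respect to $\rho$ is written $b\rho$.

\paragraph*{Embeddings.}
As in \cite{CLW}, $\cF\hookrightarrow\cQ$ means that the natural linear map from $\cF$ to $\cQ$ is bounded. It need not be injective; for example, it may restrict a function to the sample points. We use the same letter for $f\in\cF$ and its image in $\cQ$. Accordingly, functionals on $\cQ$ also act on $\cF$.

\section{Information-based complexity and the abstract duality}\label{sec:abstract}

\begin{assumption}\label{as:spaces}
The normed spaces $\cF,\cQ,\cM$ satisfy $\cF\hookrightarrow\cQ$ and $\cF\hookrightarrow\cM$.
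\end{assumption}

\begin{definition}[$I$-complexity \cite{CLW}]
For $\epsilon\ge0$, put
\[
\II_{\cQ,\cM}(\cF(1),\epsilon)=\sup\{\|f\|_\cM:\ f\in\cF(1),\ \|f\|_\cQ\le\epsilon\}.
\]
\end{definition}

At $\epsilon=0$ we need a density condition, which Section~\ref{sec:zero} shows to be necessary:
\begin{itemize}
\item[(D)] Every $u\in\cF^*$ that vanishes on $\{f\in\cF:\|f\|_\cQ=0\}$ is a limit, in the norm of $\cF^*$, of elements of $\cQ^*$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:spaces} hold. If $\epsilon>0$, or if $\epsilon=0$ and \textup{(D)} holds, then every $g\in\cF^*$ satisfies
\begin{equation}\label{eq:single}
\sup_{f\in\cF(1),\ \|f\|_\cQ\le\epsilon}g(f)
=\inf_{h\in\cQ^*}\big[\|g-h\|_{\cF^*}+\epsilon\|h\|_{\cQ^*}\big],
\end{equation}
and the infimum is attained when $\epsilon>0$. Consequently,
\[
\II_{\cQ,\cM}(\cF(1),\epsilon)
=\sup_{\|g\|_{\cM^*}\le1}\ \inf_{h\in\cQ^*}\big[\|g-h\|_{\cF^*}+\epsilon\|h\|_{\cQ^*}\big].
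\]
\end{theorem}

We need one lemma. In it, a point $(z,s)$ stands for the inequality $h(z)\le s$, and $(0,-1)$ stands for a contradiction.

\begin{lemma}\label{lem:core}
Let $E$ be a vector space and let $C\subset E\times\RR$ be convex. Suppose that
\begin{itemize}
\item[\textup{(i)}] every vector in $E$ is a nonnegative multiple of the first coordinate of a point of $C$;
\item[\textup{(ii)}] $(0,s)\in C$ implies $s\ge0$.
\end{itemize}
Then there is a linear $h:E\to\RR$ with $h(z)\le s$ for all $(z,s)\in C$.
\end{lemma}

\begin{proof}
The cone $\RR_+C$ omits $(0,-1)$. The union of a chain of cones omitting this point is another such cone, so Zorn's lemma gives a maximal one, $K\supset\RR_+C$. Define
\[
h(z)=\inf\{s:(z,s)\in K\}.
\]
Then $h(z)\le s$ on $C$. For each $z$, (i) provides points $(z,s)$ and $(-z,s')$ in $K$, and any two such points satisfy $s+s'\ge0$. Hence $h$ is finite and $h(0)=0$. Since $K$ is a cone, $h$ is subadditive and $h(tz)=th(z)$ for $t\ge0$.

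Fix $w\in E$. The cone $K+\RR_+(-w,-h(w))$ also omits $(0,-1)$. Otherwise $(tw,th(w)-1)\in K$ for some $t\ge0$, which contradicts $h(tw)=th(w)$. By maximality, $(-w,-h(w))\in K$, so $h(-w)\le-h(w)$. Therefore
\[
h(z)\le h(z+w)+h(-w)\le h(z+w)-h(w).
\]
Thus $h$ is additive and, being positively homogeneous, linear.
\end{proof}

The first substitution gives the familiar norming functional.

\begin{corollary}\label{cor:norming}
For a seminorm $N$ on $E$ and $w\in E$, there is a linear $\ell\le N$ with $\ell(w)=N(w)$.
\end{corollary}

\begin{proof}
Taking $C=\{(z,s):s\ge N(w+z)-N(w)\}$ gives $\ell(z)\le N(w+z)-N(w)\le N(z)$. The choice $z=-w$ yields $\ell(w)\ge N(w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega$ be the left-hand side of \eqref{eq:single}. The decomposition $g(f)=(g-h)(f)+h(f)$ proves ``$\le$''. For the converse, take
\[
C=\big\{(f+y,\ \omega+g(f)):\ f\in\cF(1),\ y\in\cQ(\epsilon)\big\}.
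\]
Let $E=\cQ$ if $\epsilon>0$, and let $E$ be the image of $\cF$ in $\cQ$ if $\epsilon=0$. Then $C$ is convex and satisfies (i). If $f+y=0$, then $\|f\|_\cQ\le\epsilon$ and so $g(-f)\le\omega$, which is (ii). Lemma~\ref{lem:core} gives a linear $h$ on $E$ such that
\begin{equation}\label{eq:key}
(h-g)(f)+h(y)\le\omega\qquad\text{for all }f\in\cF(1),\ y\in\cQ(\epsilon).
\end{equation}

Take the supremum over $f$ and $y$. For $\epsilon>0$, this shows that $h\in\cQ^*$ and $\|g-h\|_{\cF^*}+\epsilon\|h\|_{\cQ^*}\le\omega$. For $\epsilon=0$, it shows that $h\in\cF^*$ and $\|g-h\|_{\cF^*}\le\omega$; since $h(f)=0$ whenever $\|f\|_\cQ=0$, (D) lets us approximate $h$ by elements of $\cQ^*$. This proves \eqref{eq:single}.

Finally, take the supremum of \eqref{eq:single} over $g\in\cM^*(1)$. By Corollary~\ref{cor:norming}, $\sup_g g(f)=\|f\|_\cM$.
\end{proof}

\begin{remark}[The use of Zorn's lemma]
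Theorem~\ref{thm:main} contains the norm-preserving Hahn--Banach theorem, so some choice principle is needed in this generality. Indeed, let $\cF$ be a subspace of $\cQ$ with the same norm, and take $\epsilon=1/2$. A minimizer in \eqref{eq:single} satisfies
\[
2\|g-h\|_{\cF^*}+\|h\|_{\cQ^*}=\|g\|_{\cF^*}\le\|g-h\|_{\cF^*}+\|h\|_{\cQ^*}.
\]
Hence $h$ extends $g$ and has the same norm.
\end{remark}

\begin{remark}[Finite samples]
When $E=\RR^n$, a formula can replace the maximality argument. Put $P(z)=\inf\{s:(z,s)\in\RR_+C\}$. As in the first paragraph of the proof of Lemma~\ref{lem:core}, $P$ is finite and sublinear, and hence Lipschitz. For a standard Gaussian vector $\xi$, differentiating the Gaussian density gives
\[
h(z):=\EE\big[P(\xi)\langle\xi,z\rangle\big]
=\lim_{t\downarrow0}\frac{\EE[P(\xi+tz)-P(\xi)]}{t}\le P(z).
\]
This $h$ is linear and satisfies the conclusion of the lemma. It is the classical Steiner point \cite{Schneider} of the convex body with support function $P$.
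\end{remark}

\subsection{Zero tolerance: the exact condition}\label{sec:zero}

In \cite[Section~3]{CLW}, \eqref{eq:main} is asserted for all $\epsilon\ge0$ without (D). For a counterexample, take $\cF=\cM=\ell^1$, $\cQ=\ell^2$ and $\epsilon=0$. The left-hand side is $0$. The right-hand side is $1$, since $g=(1,1,\dots)$ has uniform distance $1$ from $\ell^2$. The step of the original proof that needs $\epsilon>0$ is the rescaling of the constraint $\|f\|_\cQ\le\epsilon$ in \cite[Appendix~A.2]{CLW}.

\begin{proposition}\label{prop:zero}
Let $\cF\hookrightarrow\cQ$ be Banach spaces.
\begin{enumerate}
\item Identity \eqref{eq:main} holds at $\epsilon=0$ for every Banach space $\cM$ with $\cF\hookrightarrow\cM$ if and only if \textup{(D)} holds.
\item Condition \textup{(D)} holds if $\cQ$ is finite-dimensional or $\cF$ is reflexive.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $d(g)=\inf_{h\in\cQ^*}\|g-h\|_{\cF^*}$, and let $u\in\cF^*$ vanish on $\{f:\|f\|_\cQ=0\}$. Condition (D) says that $d(u)=0$ for every such $u$.

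(1) Sufficiency is Theorem~\ref{thm:main}. If $d(u)=\delta>0$, let $\cM$ be $\cF$ with the equivalent norm $|u(f)|+\frac\delta2\|f\|_\cF$. The left-hand side of \eqref{eq:main} is at most $\delta/2$. The right-hand side is at least $\delta$, because $\|u\|_{\cM^*}\le1$.

(2) The functional $u$ induces a linear functional on the image of $\cF$ in $\cQ$. If $\cQ$ is finite-dimensional, completing a basis extends it to an element of $\cQ^*$. If $\cF$ is reflexive, Corollary~\ref{cor:norming} gives a linear $\ell\le d$ on $\cF^*$ with $\ell(u)=d(u)$. It is bounded, so it is evaluation at some $f\in\cF$. It vanishes on $\cQ^*$, so $\|f\|_\cQ=0$ by the same corollary. Thus $d(u)=u(f)=0$.
\end{proof}

\section{The $\cF_{p,\pi}$ and Barron spaces}\label{sec:spaces}

Let $\cX$ and $\cV$ be subsets of Euclidean spaces, and let $\phi:\cX\times\cV\to\RR$ be Borel. Let $\pi$ be a probability measure on $\cV$, and let $\rho,\nu$ be probability measures on $\cX$. For finite signed measures $\mu$ on $\cV$ and $\gamma$ on $\cX$, write
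\[
f_\mu=\int_\cV\phi(\cdot,v)\dd\mu(v),\qquad
g_\gamma=\int_\cX\phi(x,\cdot)\dd\gamma(x).
\]

\begin{definition}[see {\cite[Sections~4 and~5]{CLW}}]
For $p,q\in[1,\infty]$, the random feature space, the Barron space and their conjugate spaces consist of the functions for which the following respective norms are finite:
\begin{align*}
\|f\|_{\cF_{p,\pi}}&=\inf\{\|a\|_{p,\pi}:f=f_{a\pi}\},&
\|f\|_{\cB}&=\inf\{\|\mu\|_{\mathrm{TV}}:f=f_\mu\},\\
\|g\|_{\tilde\cF_{q,\rho}}&=\inf\{\|b\|_{q,\rho}:g=g_{b\rho}\},&
\|g\|_{\tilde\cB}&=\inf\{\|\gamma\|_{\mathrm{TV}}:g=g_\gamma\}.
\end{align*}
\end{definition}

We keep the conventions implicit in \cite{CLW}. The integrals defining the spaces in use converge absolutely; almost everywhere suffices for functions measured only in Lebesgue norms. In statements about $\cB$, the conjugate spaces lie in $C_0(\cV)$, whose bounded functionals are represented by finite signed measures.

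To treat all cases together, we choose one pair from each of the following lines:
\begin{align*}
(\cF,\cE)&=(\cF_{p,\pi},\,L^{p'}(\pi))\quad\text{or}\quad(\cB,\,C_0(\cV)),\\
(\cM,\cG)&=(L^q(\rho),\,\tilde\cF_{q',\rho})\quad\text{or}\quad(C_0(\cX),\,\tilde\cB).
\end{align*}

\section{The dual equivalences for $\cF_{p,\pi}$ and Barron spaces}\label{sec:concrete}

\subsection{The interpolation regime}

\begin{theorem}\label{thm:interp}
Let $x_1,\dots,x_n\in\cX$, and suppose that $\max_i|f(x_i)|+\|f\|_\cM$ is bounded on $\cF(1)$. Then
\[
\sup_{f\in\cF(1),\ f(x_1)=\dots=f(x_n)=0}\|f\|_\cM
=\sup_{g\in\cG(1)}\ \inf_{c\in\RR^n}\Big\|g-\sum_{i=1}^nc_i\phi(x_i,\cdot)\Big\|_\cE.
\]
\end{theorem}

This is the case $\nu=\frac1n\sum_i\delta_{x_i}$, $r=\infty$, $\epsilon=0$ of the next theorem.

\subsection{The non-interpolation regime}

\begin{theorem}\label{thm:concrete}
Let $r\in[1,\infty]$ and $\epsilon\ge0$, and suppose that $\|f\|_{r,\nu}+\|f\|_\cM$ is bounded on $\cF(1)$. If $\cF=\cF_{1,\pi}$ and either $r=\infty$ or $\epsilon=0$, suppose also that $\nu$ has finite support. Then
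\begin{equation}\label{eq:concrete}
\sup_{f\in\cF(1),\ \|f\|_{r,\nu}\le\epsilon}\|f\|_\cM
=\sup_{g\in\cG(1)}\ \inf_{h\in\tilde\cF_{r',\nu}}\big[\|g-h\|_\cE+\epsilon\|h\|_{\tilde\cF_{r',\nu}}\big].
\end{equation}
\end{theorem}

\begin{proof}
Let $\Gamma=\{b\rho:\|b\|_{q',\rho}\le1\}$ if $\cM=L^q(\rho)$, and let $\Gamma=\{\gamma:\|\gamma\|_{\mathrm{TV}}\le1\}$ if $\cM=C_0(\cX)$. In all cases, including $q=\infty$, we have $\|f\|_\cM=\sup_{\gamma\in\Gamma}\int f\dd\gamma$.

Let $\mu$ be a measure allowed in the definition of $\cF$, and let $\gamma\in\Gamma$ or $\gamma=c\nu$ with $c\in L^{r'}(\nu)$. Interchanging integrals (Appendix~\ref{app:fubini}) gives $g_\gamma\in\cE$ and
\begin{equation}\label{eq:pairing}
\int f_\mu\dd\gamma=\int g_\gamma\dd\mu.
\end{equation}
Taking the supremum over $\mu=a\pi$ with $\|a\|_{p,\pi}<1$, or over $\|\mu\|_{\mathrm{TV}}<1$, we obtain
\begin{equation}\label{eq:isometry}
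\|\gamma-c\nu\|_{\cF^*}=\|g_\gamma-g_{c\nu}\|_\cE.
\end{equation}

The infimum in \eqref{eq:concrete} equals
\[
N(g)=\inf_{c\in L^{r'}(\nu)}\big[\|g-g_{c\nu}\|_\cE+\epsilon\|c\|_{r',\nu}\big],
\]
which is a seminorm on $\cE$. The set $\{g_\gamma:\gamma\in\Gamma\}$ lies between the open and closed unit balls of $\cG$. It therefore suffices to prove, for each $\gamma\in\Gamma$, that
\begin{equation}\label{eq:gamma}
\sup_{f\in\cF(1),\ \|f\|_{r,\nu}\le\epsilon}\int f\dd\gamma=N(g_\gamma).
\end{equation}

\textbf{Case 1: $\nu$ has finite support, or $\epsilon>0$ and $r<\infty$.}
The dual of $\cQ=L^r(\nu)$ is $L^{r'}(\nu)$, and finite support implies (D) by Proposition~\ref{prop:zero}. In view of \eqref{eq:isometry}, identity \eqref{eq:gamma} is exactly \eqref{eq:single}.

\textbf{Case 2: $\cF=\cF_{p,\pi}$ with $p>1$, or $\cF=\cB$.}
The inequality ``$\le$'' follows from \eqref{eq:isometry} and H\"older's inequality. For the converse, Corollary~\ref{cor:norming} gives a linear $\ell\le N\le\|\cdot\|_\cE$ with $\ell(g_\gamma)=N(g_\gamma)$. Here $\cE$ is $L^{p'}(\pi)$ with $p'<\infty$, or $C_0(\cV)$. By Riesz representation, $\ell$ is integration against some $\mu=a\pi$ with $\|a\|_{p,\pi}\le1$, or some $\mu$ with $\|\mu\|_{\mathrm{TV}}\le1$, respectively. Thus $f_\mu\in\cF(1)$. By \eqref{eq:pairing},
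\[
\int cf_\mu\dd\nu=\ell(g_{c\nu})\le N(g_{c\nu})\le\epsilon\|c\|_{r',\nu}
\qquad\text{for all }c\in L^{r'}(\nu).
\]
Hence $\|f_\mu\|_{r,\nu}\le\epsilon$, while $\int f_\mu\dd\gamma=\ell(g_\gamma)=N(g_\gamma)$.
\end{proof}

\begin{remark}[The excluded case]
The only case stated in \cite[Section~5]{CLW} and omitted above is $p=1$, $\epsilon=0$, with $\nu$ of infinite support. The identity can fail there. Take $\cX=\{0,1,2,\dots\}$, $\cV=\{1,2,\dots\}$, $\rho=\delta_0$, and $\pi(\{j\})=\nu(\{j\})=2^{-j}$ for $j\ge1$. Let $\phi(x,v)=1$ if $x\in\{0,v\}$, and $\phi(x,v)=0$ otherwise.

Every $f\in\cF_{1,\pi}(1)$ satisfies $|f|\le1$ and $f(0)=\sum_{j\ge1}f(j)$. The left-hand side of \eqref{eq:concrete} is therefore $0$. On the other hand, $g_{\delta_0}\equiv1$ lies in $\cG(1)$ for either choice of $\cG$, whereas $g_{c\nu}(v)=2^{-v}c(v)\to0$ for every $c\in L^1(\nu)$. The right-hand side is therefore at least $1$.
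\end{remark}

\section{Conclusion}

The duality between approximation and estimation amounts to solving the linear inequalities \eqref{eq:key}. The definition of the estimation error makes them consistent, and a maximal cone containing them supplies a solution. For positive tolerance, the inequalities themselves force this solution to be continuous in the training norm. For zero tolerance they do not, and (D) is exactly the condition under which continuous functionals can take its place.

\begin{thebibliography}{99}

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{Bogachev} V.~I. Bogachev. \emph{Measure Theory}, Vol.~I. Springer, 2007.

\bibitem{CLW} H.~Chen, J.~Long and L.~Wu. A duality framework for analyzing random feature and two-layer neural networks. \emph{Annals of Statistics}; arXiv:2305.05642.

\bibitem{Foucart} S.~Foucart. Optimal algorithms for nonlinear estimation with convex models. arXiv:2512.20826, 2025.

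\bibitem{FP} S.~Foucart and G.~Paouris. Near-optimal estimation of linear functionals with log-concave observation errors. arXiv:2301.07228, 2023.

\bibitem{Gabushin} V.~N. Gabushin. Best approximations of functionals on certain sets. \emph{Mathematical Notes}, 8(5):780--785, 1970.

\bibitem{Kakutani} S.~Kakutani. Ein Beweis des Satzes von M.~Eidelheit \"uber konvexe Mengen. \emph{Proc. Imp. Acad. Tokyo}, 13:93--94, 1937.

\bibitem{KN} J.~L. Kelley, I.~Namioka et al. \emph{Linear Topological Spaces}. Van Nostrand, 1963.

\bibitem{MIO} G.~G. Magaril-Il'yaev and K.~Yu. Osipenko. Optimal recovery of functionals based on inaccurate data. \emph{Mathematical Notes}, 50(6):1274--1279, 1991.

\bibitem{MO} A.~G. Marchuk and K.~Yu. Osipenko. Best approximation of functions specified with errors at a finite number of points. \emph{Mat. Zametki}, 17(3):359--368, 1975.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

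\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd edition. Cambridge University Press, 2014.

\bibitem{Simons} S.~Simons. \emph{From Hahn--Banach to Monotonicity}. Lecture Notes in Mathematics 1693, Springer, 2008.

\bibitem{Smolyak} S.~A. Smolyak. \emph{On optimal restoration of functions and functionals of them}. Candidate's dissertation, Moscow State University, 1965.

\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:concrete}}\label{app:fubini}

\paragraph*{Proof of \eqref{eq:pairing}.}
This interchange is used without comment in \cite{CLW}, and it is immediate for bounded $\phi$. We check that it needs no additional hypothesis. Let $L$ bound $\|f\|_{r,\nu}+\|f\|_\cM$ on $\cF(1)$. It suffices to treat $\gamma\in\Gamma$, since the case $\gamma=c\nu$ follows by replacing $(q,\rho)$ with $(r,\nu)$ and scaling.

If $\cF=\cB$, then $\phi(\cdot,v)\in\cF(1)$, so $\int|\phi(x,v)|\dd|\gamma|(x)\le L$ for every $v$. Fubini's theorem applies, and $g_\gamma\in C_0(\cV)$ by convention.

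If $\cF=\cF_{p,\pi}$ and $\cM=C_0(\cX)$, then $\|\phi(x,\cdot)\|_{p',\pi}=\sup_{f\in\cF(1)}f(x)\le L$ for every $x$. Hence $\iint|a\phi|\dd\pi\dd|\gamma|\le L\|a\|_{p,\pi}$. Again Fubini's theorem applies, and $g_\gamma\in L^{p'}(\pi)$.

In the remaining case, $\mu=a\pi$ and $\gamma=b\rho$. The sets
\[
V_k=\Big\{v:\int|b(x)\phi(x,v)|\dd\rho(x)\le k\Big\}
\]
increase to a set of full $\pi$-measure. Put $f_k=f_{a\mathbf 1_{V_k}\pi}$. For each Borel set $A\subset\cX$, Fubini's theorem on $A\times V_k$ gives
\begin{equation}\label{eq:trunc}
\int_A bf_k\dd\rho=\int_{V_k}a\,g_{\mathbf 1_Ab\rho}\dd\pi.
\end{equation}
The left-hand side is at most $L\|a\|_{p,\pi}$ for all $a$ and $k$, so $g_{\mathbf 1_Ab\rho}\in L^{p'}(\pi)$. Thus \eqref{eq:trunc} has a finite limit as $k\to\infty$, for every $A$.

The Vitali--Hahn--Saks theorem states that a sequence in $L^1(\rho)$ is uniformly integrable if its integrals over every measurable set have finite limits \cite[Section~4.5]{Bogachev}. It applies to $(bf_k)$. By dominated convergence, $f_k\to f_\mu$ almost everywhere, and so $bf_k\to bf_\mu$ in $L^1(\rho)$. Letting $k\to\infty$ in \eqref{eq:trunc} with $A=\cX$ proves \eqref{eq:pairing}. \qed

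\end{document}
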